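# Unbiased Simulation for Strongly Monotone Stochastic Variational Inequalities: Degenerate Solutions and the Cost of Bias Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation methods built on gap functions or on the Fischer-Burmeister function need unbiased estimates of nonsmooth functions of an expectation. The solution of a stochastic variational inequality problem (SVIP) is itself a nonsmooth quantity of this kind. For strongly monotone SVIP on a semialgebraic convex set, under a moment condition and Hölder conditions at the solution, we construct an exactly unbiased estimator of the solution with finite variance and finite expected cost. Strict complementarity is not needed. We then study guarantees that hold uniformly over problems whose noise has a bounded moment of order greater than two. For root mean square error $\varepsilon$ and bias $\delta\ll\varepsilon$, the optimal expected cost has order $\varepsilon^{-2}\log(\varepsilon/\delta)$ in two cases: projecting a mean on a fixed non-affine semialgebraic convex set, and solving smooth strongly monotone SVIP on a fixed non-affine polyhedron. This is one logarithm below the multilevel Monte Carlo bound. For a certain convex set in the plane, the optimal order is $\varepsilon^{-2}\log^2(\varepsilon/\delta)$. For another, with $C^2$ boundary, no unbiased estimator has finite variance and finite expected cost on every instance. The lower bounds hold for all randomized sequential procedures.

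**Keywords:** Stochastic variational inequalities, stochastic complementarity problems, unbiased simulation, multilevel Monte Carlo, lower bounds.

## 1 Introduction

Let $\mathcal Y\subseteq\mathbb R^n$ be a nonempty closed convex set, $\xi$ a random variate, and $F(x)=\mathbb E[f(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x^*\in\mathcal Y$ such that

$$(y-x^*)^TF(x^*)\ge 0,\qquad \forall y\in\mathcal Y. \tag{1.1}$$

The case $\mathcal Y=\mathbb R^n_+$ is the stochastic nonlinear complementarity problem (SNCP). Write $\Pi$ for the Euclidean projection on $\mathcal Y$. For $f(x,\xi)=x-\xi$, the solution is

$$x^*=\Pi(\mathbb E[\xi]). \tag{1.2}$$

Jiang and Xu [12] proposed two kinds of stochastic approximation (SA) methods for (1.1). The first is the projection scheme

$$x^{i+1}=\Pi[x^i-a_if(x^i,\xi^i)]. \tag{1.3}$$

The second follows descent directions of the D-gap function or of the Fischer-Burmeister merit function. These directions are nonsmooth functions of $F(x)$, and Theorems 4.2 and 5.1 of [12] assume that they are observed with an error of mean zero.

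Substituting a sample for $F(x)$ does not meet this assumption. For a scalar SNCP, the Fischer-Burmeister direction at $x=0$ is $4\max(-F(0),0)$. If $f(0,\xi)$ is $3$ or $-1$ with equal probabilities, the true direction is $0$, while the sampled one has mean $2$.

This raises the question of whether such directions, and the solution $x^*$ itself, can be simulated without bias. An unbiased estimator with finite variance and finite expected cost would reduce SVIP to ordinary Monte Carlo averaging. The difficulty lies at degenerate solutions. There the sample average approximation may have a non-Gaussian limit [13] and a bias as large as its standard deviation.

Our contributions are as follows.

(a) We give one algorithm for each semialgebraic $\mathcal Y$ that simulates $x^*$ without bias, with finite variance and finite expected cost (Theorem 3.1). It requires strong monotonicity, second moments and Hölder conditions at $x^*$. Degenerate solutions and discontinuous $f(\cdot,\xi)$ are allowed.

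(b) Given a bounded moment of order greater than two, we show that every Lipschitz semialgebraic function of a mean can be estimated with error $\varepsilon$ and bias $\delta$ at expected cost $O(\varepsilon^{-2}\log(\varepsilon/\delta))$ (Theorem 4.1). The same holds for smooth strongly monotone SVIP on a polyhedron (Theorem 4.2). A matching lower bound holds for (1.2) whenever $\mathcal Y$ is not affine (Theorem 5.1 and Corollary 5.1). Constants depend on the function or the set.

(c) We show that for general convex sets the optimal order can be $\varepsilon^{-2}\log^2(\varepsilon/\delta)$. We also show that the conclusion of (a) can fail if $\mathcal Y$ merely has a $C^2$ boundary, or if $F$ is merely $C^1$ (Theorem 5.2).

In the literature, the closest work uses randomized multilevel Monte Carlo [9, 17, 20]. Blanchet and Glynn [2] and Blanchet, Glynn and Pei [3] obtain unbiased estimators for functions of a mean and for solutions of stochastic programs; see also [4]. Their analysis needs the target to be smooth near the true instance, which excludes degenerate solutions. Asi, Carmon, Jambulapati, Jin and Sidford [1] treat strongly convex optimization without smoothness. They allow a bias $\delta$ and obtain a dimension-free cost bound with a factor $\log^2(1/\delta)$. By (c), this factor is necessary already in the plane. By (b), it can be reduced for the problems described there.

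Hirano and Porter [10] rule out locally asymptotically unbiased estimation of nondifferentiable functionals with deterministic sample sizes. For random sample sizes, the standard tool is Wolfowitz's sequential Cramér-Rao inequality [24]. It yields no logarithmic factor, and Simons [21] showed that it can fail without regularity conditions. Relations between smoothness and sample size are also known for the simulation of coins [11, 18], where the output is bounded.

Several ingredients below are borrowed. Section 3 combines multilevel randomization with the median trick [19], the one-step estimator, and thresholding in the manner of Hodges [23]. Related thresholds appear in [5] and, for active constraints, in [7]. The decomposition in Section 4 uses techniques from Whitney extension theory [16, 22]. The main new devices are a sequential test that suppresses the variance of all but a bounded number of levels, and a three-point inequality for sequential estimators that can be summed over scales.

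Section 2 fixes the model. Section 3 treats unbiased simulation of solutions, Section 4 uniform upper bounds, and Section 5 lower bounds. Applications and conclusions are in Sections 6 and 7. Two proofs are deferred to the appendix.

## 2 Definitions and preliminaries

We write $|Y|_q=(\mathbb E\|Y\|^q)^{1/q}$. The letters $c$ and $C$ denote positive constants that may change from line to line. If $\bar X_k$ is the average of $k$ independent copies of $X$ and $q\ge2$, the Marcinkiewicz-Zygmund inequality gives

$$|\bar X_k-\mathbb EX|_q\le Ck^{-1/2}|X-\mathbb EX|_q. \tag{2.4}$$

**Definition 2.1** *An* estimator *observes independent copies $X_1,X_2,\ldots$ of a random vector $X\in\mathbb R^d$ with mean $\theta$, and may use auxiliary randomness. It stops at an almost surely finite stopping time $N\ge1$ and returns $Z$. For a target $g(\theta)$, its* cost *is $\mathbb EN$, its* bias *is $\|\mathbb EZ-g(\theta)\|$, and its* error *is $|Z-g(\theta)|_2$.*

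An estimator for SVIP evaluates $f(x,\xi)$ at points of its choice and may reuse a sample. Its cost is the expected number of evaluations. Computations involving only the known set $\mathcal Y$ are not counted.

**Definition 2.2** *Fix $q>2$ and a constant $s_0$ large enough that the class $\mathcal P$ of laws with $|X-\mathbb EX|_q\le s_0$ contains the Gaussian laws $\mathcal N(\theta,I)$. Let $W_g(\varepsilon,\delta)$ be the infimum of the worst-case cost over $\mathcal P$, among estimators with error at most $\varepsilon$ and bias at most $\delta$ under every law in $\mathcal P$.*

Unless stated otherwise, $0<2\delta\le\varepsilon\le1$.

We use the randomization of [17, 20]. Let $\Lambda$ be a random level with probabilities $p_\ell$ proportional to $\ell^{-3}2^{-\ell}$, $\ell\ge1$. Let $D_\ell$ be random vectors independent of $\Lambda$ with $\sum_\ell\mathbb E\|D_\ell\|<\infty$. Then

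$$\mathbb E[D_\Lambda/p_\Lambda]=\sum_\ell\mathbb ED_\ell,\qquad \mathbb E\|D_\Lambda/p_\Lambda\|^q=\sum_\ell p_\ell^{1-q}\,\mathbb E\|D_\ell\|^q. \tag{2.5}$$

The cost is finite if $D_\ell$ costs $O(\ell2^\ell)$.

The next two results are essentially known. We include short proofs in the form needed here.

**Lemma 2.1** ([2, 3]) *Let $h:\mathbb R^d\to\mathbb R$ be $C^2$ with $\|\nabla h\|\le\beta$ and $\|\nabla^2h\|\le\beta$. Then $h(\theta)$ has an estimator that is unbiased on $\mathcal P$, with cost at most $C$ and variance at most $C\beta^2$.*

**Proof.** We may assume $q\le4$. Let $X'$ and $X''$ be the averages of two independent batches of size $2^{\ell-1}$, and set

$$D_\ell=h\big(\tfrac12(X'+X'')\big)-\tfrac12\big(h(X')+h(X'')\big).$$

With $\Delta=\|X'-X''\|$, we have $|D_\ell|\le\beta\min(\Delta,\Delta^2)\le\beta\Delta^{q/2}$. Hence $\mathbb ED_\ell^2\le C\beta^22^{-q\ell/2}$ by (2.4). The means telescope to $h(\theta)-\mathbb Eh(X)$. Return $h(X)+D_\Lambda/p_\Lambda$, with a fresh $X$, and apply (2.5). ■

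**Lemma 2.2** (cf. [1]) *If $g$ is Lipschitz, then $W_g(\varepsilon,\delta)\le C\varepsilon^{-2}\log^2(\varepsilon/\delta)$.*

**Proof.** Let $k_\ell=2^\ell\lceil\varepsilon^{-2}\rceil$. Start with $g(\bar X_{k_0})$. Independently for $\ell=1,\ldots,J$, add $2^\ell[g(\bar X_{k_\ell})-g(\bar X_{k_{\ell-1}})]$ with probability $2^{-\ell}$, using fresh samples. The bias is at most $C\varepsilon2^{-J/2}$, the variance at most $CJ\varepsilon^2$, and the cost at most $CJ\varepsilon^{-2}$. Take $J$ of order $\log(\varepsilon/\delta)$ and average $O(J)$ independent copies. ■

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. Polyhedra, second-order cones and semidefinite cones are examples, and $\Pi$ is semialgebraic whenever $\mathcal Y$ is. We need the following published facts.

**Proposition 2.1**

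*(a) ([6]) For a semialgebraic map on $\mathbb R^d$ and an integer $p\ge1$, there is a partition of $\mathbb R^d$ into finitely many embedded semialgebraic $C^p$ manifolds $M_1,M_2,\ldots$, called strata, on each of which the map is $C^p$. They can be ordered so that every union $M_1\cup\cdots\cup M_i$ is closed.*

*(b) ([14, 15]) A semialgebraic subset of $\mathbb R^d$ with empty interior is a finite union of sets each of which is, in suitable orthonormal coordinates, the graph of a Lipschitz semialgebraic function on a subset of $\mathbb R^{d-1}$.*

*(c) ([22, Chapter VI]) Let $\mathcal A\subset\mathbb R^d$ be nonempty and closed, and let $\rho=\operatorname{dist}(\cdot,\mathcal A)$. There is a function $\tilde\rho$, smooth off $\mathcal A$, with $\rho\le\tilde\rho\le b\rho$ and $\|\nabla^k\tilde\rho\|\le C\rho^{1-k}$ for $k=1,2$. The constants $b\ge1$ and $C$ depend only on $d$.*

An $L$-Lipschitz semialgebraic function $h$ on a subset extends to the whole space, with both properties, by the formula $\inf_z[h(z)+L\|\cdot-z\|]$.

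## 3 Unbiased Simulation Based on Projections

**Assumption 3.1** *There are $\sigma,L>0$, $\gamma\in(0,1]$ and $q\in[2,2+\gamma]$ such that:*

*(a) $F$ is continuous and strongly monotone with modulus $\sigma$ on $\mathcal Y$;*

*(b) $|f(x,\xi)|_q\le L(1+\|x\|)$ for all $x\in\mathbb R^n$;*

*(c) for some matrix $A$ and all $x$ with $\|x-x^*\|\le1$,*

$$\|F(x)-F(x^*)-A(x-x^*)\|\le L\|x-x^*\|^{1+\gamma},\qquad |f(x,\xi)-f(x^*,\xi)|_q\le L\|x-x^*\|^\gamma .$$

Part (a) gives existence and uniqueness of $x^*$. The value $q=2$ is allowed in this section. Nothing is assumed about the position of $-F(x^*)$ in the normal cone. Put $z^*=x^*-F(x^*)$, so that $\Pi(z^*)=x^*$.

The idea is that $\Pi$ is smooth along the stratum containing $z^*$, even if it is not differentiable at $z^*$. We identify this stratum and take one Gauss-Newton step along it.

Fix $C^2$ strata $M_i$ for $\Pi$ as in Proposition 2.1(a). For $z\in M_i$, let $Q(z)$ be the orthogonal projector on the tangent space of $M_i$ at $z$. Let $P(z)$ be the derivative of $\Pi|_{M_i}$ at $z$, composed with $Q(z)$. For a matrix $A'$ define

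$$B(z,A')=(A'-I)P(z)+Q(z),\qquad K(z,A')=\begin{pmatrix}P(z)\\ Q(z)\end{pmatrix}B(z,A')^+,$$

where $+$ denotes the Moore-Penrose inverse.

The *pilot* of level $\ell\ge1$, with $k=2^\ell$, consists of four steps.

1. Run $k$ iterations of (1.3) from $\Pi(0)$ with constant stepsize $\ell^2/k$. From the final point $x^k$, subtract the average of $k$ fresh values $f(x^k,\xi)$. Let $\hat z$ be the coordinatewise median of $2\ell+1$ independent copies of this vector.

2. Let $i$ be the least index with $\operatorname{dist}(\hat z,M_i)\le k^{-1/4}$. Choose $z\in M_i$, measurably, with $\|z-\hat z\|\le\operatorname{dist}(\hat z,M_i)+1/k$. Set $x=\Pi(z)$.

3. Form the matrix whose $j$th column is the average of $k$ values of $k^{1/4}[f(x+k^{-1/4}e_j,\xi)-f(x,\xi)]$. Let $\hat A$ be the entrywise median of $2\ell+1$ such matrices, computed from independent samples.

4. Set $\hat K=K(z,\hat A)$. If $\|z\|>\ell$ or $\|\hat K\|>\ell$, reset $z=0$, $x=\Pi(0)$ and $\hat K=0$.

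The pilot defines the function

$$Y_\ell(\xi)=\begin{pmatrix}x\\ z\end{pmatrix}-\hat K\,[f(x,\xi)+z-x].$$

Let $Y_0=0$. Using independent pilots of levels $\ell$ and $\ell-1$ and fresh samples $\xi_1,\ldots,\xi_k$, put

$$D_\ell=\frac1k\sum_{i=1}^k[Y_\ell(\xi_i)-Y_{\ell-1}(\xi_i)],\qquad Z=D_\Lambda/p_\Lambda. \tag{3.6}$$

The algorithm uses none of the constants in Assumption 3.1.

**Theorem 3.1** *Let $\mathcal Y$ be semialgebraic and let Assumption 3.1 hold. Then (3.6) satisfies*

$$\mathbb EZ=(x^*,z^*),\qquad |Z|_q<\infty .$$

*Its cost is at most an absolute constant times $n$. If $\mathcal Y$ is affine, then $|Z|_q$ is bounded in terms of $\mathcal Y,\sigma,L,\gamma$ and $q$ alone.*

**Proof.** Computing $D_\ell$ takes $O(n\ell2^\ell)$ evaluations, which gives the cost bound. Let $M$ be the stratum containing $z^*$, and let $T$ be its tangent space there. Write $P,Q,B,K$ for the values at $(z^*,A)$.

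*Step 1: $B$ is injective on $T$.* Let $v\in T$ and $w=Pv$. Take a curve in $M$ through $z^*$ with velocity $v$. Along this curve, firm nonexpansiveness of $\Pi$ gives $w^T(v-w)\ge0$, and strong monotonicity gives $w^TAw\ge\sigma\|w\|^2$. Since $Bv=Aw+v-w$, we obtain

$$\sigma\|w\|\le\|Bv\|,\qquad \|v-w\|\le\|Bv\|+\|A\|\|w\|. \tag{3.7}$$

Thus $B$ is injective on $T$. It vanishes on $T^\perp$, so

$$B^+=(B^TB+I-Q)^{-1}B^T,\qquad KB=\begin{pmatrix}P\\ Q\end{pmatrix}.$$

The formula for $B^+$ remains valid near $(z^*,A)$ in $M\times\mathbb R^{n\times n}$. Therefore $K(\cdot,\cdot)$ is Lipschitz there.

*Step 2: accuracy of the pilot.* On $\mathcal Y$ we have $F(x)^T(x-x^*)\ge\sigma\|x-x^*\|^2$. For large $\ell$ the stepsize $a=\ell^2/k$ is small, and nonexpansiveness of $\Pi$ with Assumption 3.1(b) gives

$$\mathbb E\|x^{i+1}-x^*\|^2\le(1-a\sigma)\,\mathbb E\|x^i-x^*\|^2+Ca^2 .$$

Hence $\mathbb E\|x^k-x^*\|^2\le Ce^{-\sigma\ell^2}+Ca\le C\ell^2/k$. Parts (b) and (c) of the assumption imply $\|F(x)-F(x^*)\|\le C\|x-x^*\|$ for all $x$. So each vector in step 1 of the pilot has mean square distance at most $C\ell^2/k$ from $z^*$. It is within $\ell^2k^{-1/2}$ of $z^*$ except with probability $C/\ell^2$.

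A majority of the copies fails with probability at most $2^{2\ell+1}(C/\ell^2)^{\ell+1}=O(k^{-4})$. Otherwise $\|\hat z-z^*\|\le C\ell^2k^{-1/2}$. The strata preceding $M$ form a closed set that does not contain $z^*$. Thus, for large $\ell$, step 2 of the pilot then selects $M$.

Given such an outcome, each matrix in step 3 has bias $O(k^{-\gamma/4})$ as an estimate of $A$, and standard deviation $O(k^{-1/4})$. The same median argument applies. We conclude that, outside an event of probability $O(k^{-4})$, no reset occurs and

$$z\in M,\qquad \|z-z^*\|\le C\ell^2k^{-1/2},\qquad \|\hat K-K\|\le C\ell k^{-\gamma/4}. \tag{3.8}$$

*Step 3: expansion of $Y_\ell$.* Let $y_\ell$ be the mean of $Y_\ell(\xi)$ given the pilot, and let $\omega(x,\xi)=f(x,\xi)-F(x)$. Then

$$Y_\ell(\xi)=y_\ell-K\omega(x^*,\xi)+R_\ell(\xi),\qquad R_\ell(\xi)=K\omega(x^*,\xi)-\hat K\omega(x,\xi),$$

and $R_\ell$ has conditional mean zero. Suppose (3.8) holds, and put $e=z-z^*$. Since $M$ and $\Pi|_M$ are $C^2$,

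$$e=Qe+O(\|e\|^2),\qquad x-x^*=Pe+O(\|e\|^2).$$

It follows that $F(x)+z-x=Be+O(\|e\|^{1+\gamma})$. By Step 1,

$$y_\ell-(x^*,z^*)=(K-\hat K)Be+O(\|e\|^{1+\gamma}).$$

On the exceptional event, the reset rule bounds the conditional $L^q$ norm of $Y_\ell$ by $C\ell^2$. This event therefore contributes $O(\ell^2k^{-4/3})$ to the $L^q$ norms below. Using (3.8) and Assumption 3.1(c), we get

$$|y_\ell-(x^*,z^*)|_q\le C\ell^4k^{-1/2-\gamma/4},\qquad |R_\ell|_q\le C\ell^2k^{-\gamma/4}.$$

*Step 4: summation.* For $\ell\ge2$ the term $K\omega(x^*,\xi_i)$ cancels in (3.6). Applying (2.4) conditionally on the pilots gives $|D_\ell|_q\le C\ell^4k^{-1/2-\gamma/4}$. The means of the $D_\ell$ telescope to $(x^*,z^*)$. By (2.5), $Z$ is unbiased and

$$\mathbb E\|Z\|^q\le C\sum_\ell \ell^{7q}\,2^{\ell(q(2-\gamma)/4-1)}\le C\sum_\ell\ell^{7q}2^{-\ell\gamma^2/4}<\infty .$$

Finally, if $\mathcal Y$ is affine we use the single stratum $\mathbb R^n$, on which $P$ and $Q$ are constant. Assumption 3.1 bounds $\|x^*\|$, $\|z^*\|$ and $\|A\|$, and (3.7) bounds $\|B^{-1}\|$. Every constant above, including the threshold for large $\ell$, then depends only on $\mathcal Y,\sigma,L,\gamma$ and $q$. ■

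**Remark 3.1** *For SNCP the strata are the sign patterns, and step 2 sets small coordinates of $\hat z$ to zero. In general the variance bound depends on the distance from $z^*$ to the preceding strata. Theorem 5.1 shows that no unbiased estimator of finite cost can have locally bounded variance at every instance unless $\mathcal Y$ is affine.*

## 4 Bias Reduction Based on Reformulations

We now seek bounds that are uniform over instances. In Lemma 2.2, each of the $J$ levels contributes to both the variance and the cost, which produces the factor $J^2$. We shall decompose $g$ so that, at any $\theta$, only a bounded number of levels is nonzero.

**Definition 4.1** *Let $\mathcal A\subset\mathbb R^d$ be nonempty and closed, with distance function $\rho$. A function $h:\mathbb R^d\to\mathbb R$ is* $\mathcal A$-regular *with constant $\beta$ if it vanishes on $\mathcal A$, is $C^2$ off $\mathcal A$, and satisfies there*

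$$\|\nabla^kh\|\le\beta\rho^{1-k},\qquad k=0,1,2 .$$

*A function is* decomposable *if it is a constant plus finitely many regular functions, each with its own closed set.*

**Proposition 4.1** *Every Lipschitz semialgebraic function $g:\mathbb R^d\to\mathbb R$ is decomposable.*

The proof is in the appendix. A level that is zero at $\theta$ still has a noisy estimator. The next lemma provides a multiplier that suppresses this noise without introducing bias.

**Lemma 4.1** *For each integer $m\ge2$ there is a procedure that flips a coin with unknown probability $p$ of heads and returns a number $U$ such that:*

*(a) $\mathbb EU=1$ if $p\ge3/4$;*

*(b) for every $p$, $\mathbb EU^2\le C$ and the expected number of flips is at most $Cm^2$;*

*(c) if $p\le1/4$, then $\mathbb EU^2\le C3^{-m}$ and the expected number of flips is at most $C$.*

*Here $C$ is an absolute constant.*

**Proof.** Start a walk $w_i$ at $1$. Move up on heads and down on tails, until it reaches $0$ or $m$. For $p>0$ it reaches $m$ with probability $1/G_m(p)$, where

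$$G_m(p)=\sum_{i=0}^{m-1}\Big(\frac{1-p}{p}\Big)^i .$$

The expected duration is at most $m^2$. Indeed, up to absorption, $w_i^2-i$ is a submartingale if $p\ge1/2$, and $(m-w_i)^2-i$ is one if $p\le1/2$. If $p\le1/4$, the drift is at most $-1/2$, so the expected duration is at most $2$. In that case the probability of reaching $m$ is at most $3^{1-m}$.

Fix a smooth function $\chi$ equal to $1$ on $[3/4,1]$ and supported in $[2/3,2]$. On its support $|(1-p)/p|\le1/2$. Hence $\chi G_m$ and its first two derivatives are bounded uniformly in $m$.

If the walk reaches $0$, return $U=0$. Otherwise use fresh flips to return the estimator of $\chi(p)G_m(p)$ from Lemma 2.1. That estimator has bounded cost and bounded second moment, and (a)–(c) follow. ■

**Theorem 4.1** *Let $g:\mathbb R^d\to\mathbb R^n$ be Lipschitz and semialgebraic. There is a constant $C$, depending only on $g$ and $\mathcal P$, with the following properties.*

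*(a) There is an estimator with bias at most $\delta$, cost at most $C\varepsilon^{-2}$ and variance at most $C\varepsilon^2\log(\varepsilon/\delta)$ throughout $\mathcal P$. Moreover,*

$$W_g(\varepsilon,\delta)\le C\varepsilon^{-2}\log(\varepsilon/\delta).$$

*(b) There is an estimator that, under every law in $\mathcal P$, is unbiased, has cost at most $C$, and has finite variance.*

**Proof.** By Proposition 4.1, it suffices to treat one $\mathcal A$-regular function $h$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $\tilde\rho$ and $b$ from Proposition 2.1(c), put

$$h_0=h\,\eta(\tilde\rho),\qquad h_j=h\,[\eta(2^j\tilde\rho)-\eta(2^{j-1}\tilde\rho)],\quad j\ge1 .$$

Then $|h-\sum_{j=0}^Jh_j|\le C2^{-J}$. The function $h_0$ has bounded first and second derivatives. Let $V_0$ be its estimator from Lemma 2.1.

For $j\ge1$, the function $h_j$ vanishes unless $2^j\rho\in[1/b,4]$. The rescaled function $y\mapsto2^jh_j(2^{-j}y)$ and its first two derivatives are bounded uniformly in $j$. Apply Lemma 2.1 to it, with copies of $2^j\bar X_{4^j}$ as observations. Their centered $q$th moments are bounded by (2.4). Dividing by $2^j$ gives an estimator $V_j$ with

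$$\mathbb EV_j=h_j(\theta),\qquad \mathbb EV_j^2\le C4^{-j},\qquad \text{cost at most } C4^j .$$

Next define a coin for level $j$. Draw an average $\bar X$ of $C_14^j$ observations, and declare heads if $2^j\rho(\bar X)\in[1/(2b),5]$. By Chebyshev's inequality we can choose the integer $C_1$ so that $\|\bar X-\theta\|\le2^{-j}/(4b)$ with probability at least $3/4$.

Call $j$ *critical* if $2^j\rho(\theta)\in[1/(4b),6]$, and let $\iota_j$ be the indicator of this property. Then

$$\sum_j\iota_j\le C\quad\text{for every }\theta. \tag{4.9}$$

Since $\rho$ is $1$-Lipschitz, the coin has $p\ge3/4$ when $h_j(\theta)\ne0$, and $p\le1/4$ when $j$ is not critical. Let $U_j$ be the output of Lemma 4.1 for this coin with parameter $m_j$, independent of $V_j$. Whether or not $h_j(\theta)$ is zero,

$$\mathbb E[U_jV_j]=h_j(\theta).$$

Given $\pi_j\in(0,1]$, let $Z_j=4^j\pi_j^{-1}U_jV_j$ with probability $\pi_j4^{-j}$. Otherwise let $Z_j=0$ and draw no observations. Use independent randomness at different levels. Then $\mathbb EZ_j=h_j(\theta)$, and

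$$\mathbb EZ_j^2\le C\pi_j^{-1}(\iota_j+3^{-m_j}),\qquad \text{cost of }Z_j\le C\pi_j(1+m_j^2\iota_j). \tag{4.10}$$

For (a), take $\pi_j=1/J$ and $m_j=2+\lceil\log_3J\rceil$, and return $V_0+\sum_{j=1}^JZ_j$. By (4.9) and (4.10), the bias is at most $C2^{-J}$, the variance is at most $CJ$, and the cost is at most $C$.

Now let $k=\lceil\varepsilon^{-2}\rceil$. The function $y\mapsto\sqrt k\,h(y/\sqrt k)$ is regular with the same constant as $h$. Apply the construction to it with observations $\sqrt k\,\bar X_k$, and divide the output by $\sqrt k$. The three bounds become $C\varepsilon2^{-J}$, $C\varepsilon^2J$ and $C\varepsilon^{-2}$. Choosing $J$ of order $\log(\varepsilon/\delta)$ proves the first claim. Averaging $O(J)$ copies proves the second.

For (b), take $\pi_j=j^{-2}$ and $m_j=j+1$, and return $V_0+\sum_{j\ge1}Z_j$. Almost surely only finitely many levels are drawn. By (4.9) and (4.10), the cost is at most $C$ and the variances are summable. The series therefore converges in $L^2$, with mean $\sum_{j\ge0}h_j(\theta)=h(\theta)$. ■

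The solution of a nonlinear SVIP is not given as a function of finitely many expectations. On a polyhedron, Theorem 3.1 allows us to reformulate it as one.

Fix $\sigma,L>0$, $\gamma\in(0,1]$ and $q\in(2,2+\gamma]$. Let $\mathcal C$ be the class of problems for which:

- $F$ is $\sigma$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$;
- Assumption 3.1(b) holds;
- Assumption 3.1(c) holds with every point of $\mathbb R^n$ in place of $x^*$.

**Theorem 4.2** *Let $\mathcal Y$ be a polyhedron. There is an estimator of $x^*$ with error at most $\varepsilon$, bias at most $\delta$ and cost at most $C\varepsilon^{-2}\log(\varepsilon/\delta)$ on every problem in $\mathcal C$. The constant depends only on $\mathcal Y$ and $\mathcal C$.*

**Proof.** For each nonempty face $\Phi$ of $\mathcal Y$, including $\mathcal Y$ itself, let $x^\Phi$ solve (1.1) on the affine hull of $\Phi$. Put $z^\Phi=x^\Phi-F(x^\Phi)$. The error bound for strongly monotone Lipschitz maps [8, Theorem 2.3.3] states that

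$$\|x-x^*\|\le\tfrac{1+L}{\sigma}\|x-\Pi(x-F(x))\|,\qquad\forall x\in\mathbb R^n .$$

If $x^*$ is in the relative interior of $\Phi$, then $x^\Phi=x^*$. Hence, for each coordinate $i$,

$$x_i^*=\min_\Phi\Big\{x_i^\Phi+\tfrac{1+L}{\sigma}\|x^\Phi-\Pi(z^\Phi)\|\Big\}.$$

The right-hand side is a Lipschitz semialgebraic function of $\theta=(x^\Phi,z^\Phi)_\Phi$.

Apply Theorem 3.1 to each affine hull. At bounded cost, this produces a random vector $X$ with mean $\theta$ and with $q$th moment bounded uniformly over $\mathcal C$. Apply Theorem 4.1(a) to independent copies of $X$. Wald's identity converts the expected number of copies into the stated cost. ■

## 5 Lower Bounds for Sequential Estimators

All lower bounds use Gaussian laws $\mathcal N(\theta,I)$ with $\theta$ on a line. The components orthogonal to the line have a known law and can be treated as auxiliary randomness. We may thus assume $X_i\sim\mathcal N(t,1)$, and we write $\mathbb E_t$ for expectation.

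For an estimator $(N,Z)$ and $r>0$, define

$$S_k(t)=\sum_{i=1}^k(X_i-t),\qquad T_t=N+\max_{k\le N}S_k(t)^2,\qquad m_r(t)=\min(1,r^2T_t).$$

The variable $m_r(t)$ is small when the observed path can hardly distinguish means at distance $r$. Doob's inequality and Wald's identity give

$$\mathbb E_tT_t\le5\,\mathbb E_tN. \tag{5.11}$$

**Lemma 5.1**

*(a) Let $t_0<t_1<t_2$, $t_2-t_0\le r$ and $t_1=\lambda t_0+(1-\lambda)t_2$. If $Z$ is integrable under the three laws, then for every constant vector $a$,*

$$\|\lambda\mathbb E_{t_0}Z+(1-\lambda)\mathbb E_{t_2}Z-\mathbb E_{t_1}Z\|\le3\sum_{i=0}^2\mathbb E_{t_i}\big[\|Z-a\|\,m_r(t_i)\big].$$

*(b) If $|t'-t|\le r\le1$, then $\mathbb E_{t'}[m_r(t')^2]\le C\,\mathbb E_t[m_r(t)^2]$ with an absolute constant $C$.*

The proof is in the appendix. We say that $g$ has a *corner* at $\theta_0$ if, for some unit vector $v$ and some $\kappa,h_0>0$,

$$\|g(\theta_0+hv)+g(\theta_0-hv)-2g(\theta_0)\|\ge\kappa h,\qquad 0<h\le h_0 .$$

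**Theorem 5.1** *Let $g$ be Lipschitz with a corner at $\theta_0$, and consider the laws $\mathcal N(\theta_0+tv,I)$ with $|t|\le h_0$.*

*(a) There is $c>0$ such that, for $\varepsilon\le c$ and $\delta\le c\varepsilon$, every estimator with error at most $\varepsilon$ and bias at most $\delta$ under these laws satisfies*

$$\mathbb E_0N\ge c\,\varepsilon^{-2}\log(\varepsilon/\delta).$$

*(b) If an estimator is unbiased and has bounded variance for $t$ in a neighborhood of $0$, then $\mathbb E_0N=\infty$.*

**Proof.** Let $r$ be a power of $2$ with

$$16\delta/\kappa\le r\le\min(\varepsilon,1,h_0). \tag{5.12}$$

Apply Lemma 5.1(a) to the points $-r/2,0,r/2$, with $a=g(\theta_0)$. The left-hand side is at least $\kappa r/4-2\delta\ge\kappa r/8$. Under each of the three laws, $|Z-a|_2\le C\varepsilon$. The Cauchy-Schwarz inequality and Lemma 5.1(b) give

$$1\le C\varepsilon^2r^{-2}\,\mathbb E_0[m_r(0)^2]=C\varepsilon^2\,\mathbb E_0\min(r^{-2},r^2T_0^2).$$

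Summed over all powers of $2$, the minimum is at most $3T_0$. By (5.11), the number of $r$ satisfying (5.12) is at most $C\varepsilon^2\mathbb E_0N$. This proves (a).

For (b), shrink $h_0$, let $\varepsilon^2>0$ be any bound on the variance, and put $\delta=0$. Then infinitely many $r$ satisfy (5.12). ■

**Corollary 5.1** *Suppose $\mathcal Y$ is not affine. Then $\Pi$ has a corner. If $\mathcal Y$ is also semialgebraic, then for sufficiently small $\varepsilon$ and $\delta/\varepsilon$,*

$$c\,\varepsilon^{-2}\log(\varepsilon/\delta)\le W_\Pi(\varepsilon,\delta)\le C\varepsilon^{-2}\log(\varepsilon/\delta).$$

*If $\mathcal Y$ is a polyhedron, the order in Theorem 4.2 is optimal, provided $\sigma\le1$ and $L$ is sufficiently large.*

**Proof.** Choose a relative boundary point $y$ and a unit normal $v$ at $y$ such that $-v$ is not a normal. Let $\mathcal T$ be the tangent cone at $y$. By [25], for every $w$,

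$$\Pi(y+hw)=y+h\,\Pi_{\mathcal T}(w)+o(h)\quad\text{as }h\downarrow0. \tag{5.13}$$

Since $\Pi_{\mathcal T}(v)=0$ and $\Pi_{\mathcal T}(-v)\ne0$, there is a corner at $y$. Apply Theorems 4.1 and 5.1. For the last claim, note that $\mathcal C$ contains the problems (1.2) with $\xi\sim\mathcal N(y+tv,I)$, $|t|\le h_0$. ■

A single corner forces one logarithm. To force two, we need a family of instances in which every member has nearby members deviating from linearity at every scale.

Let $u:\mathbb R\to\mathbb R$ satisfy $u(0)=0$ and have all difference quotients in $[1/2,3/2]$. Put $\varphi(s)=\int_0^su$. Consider two families of SVIP, with $\xi\sim\mathcal N(\theta,I)$:

- (P1) $\mathcal Y=\mathbb R$ and $f(x,\xi)=u(x)-\xi$;
- (P2) $\mathcal Y=\{x\in\mathbb R^2:x_2\ge\varphi(x_1)\}$ and $f(x,\xi)=x-\xi$.

Both are strongly monotone and Lipschitz. Their solutions are $g(\theta)=u^{-1}(\theta)$ and $g(\theta)=\Pi(\theta)$, respectively. An evaluation of $f$ reveals only $\xi$, so any algorithm for them is an estimator in the sense of Definition 2.1.

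**Theorem 5.2**

*(a) There is a function $u$ as above such that, for both families and for sufficiently small $\varepsilon$ and $\delta/\varepsilon$,*

$$c\,\varepsilon^{-2}\log^2(\varepsilon/\delta)\le W_g(\varepsilon,\delta)\le C\varepsilon^{-2}\log^2(\varepsilon/\delta).$$

*The lower bound uses only Gaussian laws with means in a compact set.*

*(b) There is a continuously differentiable $u$ as above such that, for both families, every estimator that is unbiased for all $\theta$ has infinite variance or infinite cost for uncountably many $\theta$.*

**Proof.** *Construction.* For a sequence of digits $\alpha\in\{0,1,2\}^{\mathbb N}$, let $s(\alpha)=\sum_{j\ge1}2\alpha_j5^{-j}$. These points form the Cantor set obtained from $[0,1]$ by repeatedly keeping the first, third and last fifth of each interval. Let $\mathcal I_j$ be the intervals kept after $j$ steps.

Choose a smooth $\psi$ that vanishes outside $(1/5,4/5)$, equals $1/20$ on $[2/5,3/5]$, and satisfies $|\psi'|\le1/2$. Set $w_j=1$ for (a) and $w_j=1/j$ for (b). Define

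$$u(s)=s+\sum_{j\ge1}w_j5^{1-j}\sum_{I\in\mathcal I_{j-1}}\psi\big(5^{j-1}(s-\min I)\big).$$

The derivative of the $j$th term is nonzero only in the gaps removed at step $j$. These gaps are disjoint for different $j$, so the difference quotients of $u$ lie in $[1/2,3/2]$. In case (b) the differentiated series converges uniformly, so $u$ is $C^1$. On the Cantor set,

$$u(s(\alpha))=s(\alpha)+\tfrac14\sum_{j:\,\alpha_j=1}w_j5^{-j}. \tag{5.14}$$

For (P1), put $t(s)=u(s)$ and $\theta=t(s)$. For (P2), put $t(s)=s+u(s)(1+\varphi(s))$ and $\theta=(t(s),-1)$. In the latter case $\Pi(\theta)=(s,\varphi(s))$, because $(u(s),-1)$ is an outward normal at that point.

In both cases the first coordinate of the output, again denoted by $Z$, estimates $s$ from $\mathcal N(t(s),1)$ observations. The map $t(\cdot)$ is strictly increasing and Lipschitz on $[0,1]$. Write $t_\alpha=t(s(\alpha))$ and $\mathbb E_\alpha=\mathbb E_{t_\alpha}$.

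*One scale.* Let $\alpha^{j,i}$ be $\alpha$ with its $j$th digit replaced by $i$. The points $s_i=s(\alpha^{j,i})$, $i=0,1,2$, are equally spaced with gap $2\cdot5^{-j}$. Put $t_i=t(s_i)$. Then $t_2-t_0\le r_j:=C_25^{-j}$ for a constant $C_2$.

By (5.14), $2u(s_1)-u(s_0)-u(s_2)=w_j5^{-j}/2$. This equals $2t_1-t_0-t_2$ for (P1). For (P2), since $\varphi'=u$ is Lipschitz,

$$2t_1-t_0-t_2=(1+\varphi(s_1))\,w_j5^{-j}/2+O(25^{-j}).$$

Thus there is $j_0$ such that, for $j\ge j_0$ and $\lambda$ as in Lemma 5.1(a),

$$\lambda s_0+(1-\lambda)s_2-s_1=2\cdot5^{-j}\,\frac{2t_1-t_0-t_2}{t_2-t_0}\ge c\,w_j5^{-j}.$$

Define

$$b_j(\alpha)=5^j\,\mathbb E_\alpha\big[(|Z-s(\alpha)|+\varepsilon)\,m_{r_j}(t_\alpha)\big].$$

Suppose that the bias is at most $\delta$, that $j\ge j_0$, and that $5^{-j}\le\varepsilon$. Lemma 5.1(a) with $a=s_1$ gives

$$c\,w_j-2\delta5^j\le6\sum_{i=0}^2b_j(\alpha^{j,i}). \tag{5.15}$$

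*All scales.* For $T>0$, summing two geometric series gives $\sum_j5^j\min(1,r_j^2T)\le C\sqrt T$. By the Cauchy-Schwarz inequality and (5.11),

$$\sum_jb_j(\alpha)\le C\big(\mathbb E_\alpha|Z-s(\alpha)|^2+\varepsilon^2\big)^{1/2}(\mathbb E_\alpha N)^{1/2}. \tag{5.16}$$

Let $\nu$ be the law under which the digits are independent and uniform.

For (a), integrate (5.15) with respect to $\nu$. This gives $\int b_j\,d\nu\ge c$ for every $j\ge j_0$ with $C\delta\le5^{-j}\le\varepsilon$. There are at least $c\log(\varepsilon/\delta)$ such indices. By (5.16),

$$c\log(\varepsilon/\delta)\le C\varepsilon\sup_\alpha(\mathbb E_\alpha N)^{1/2}.$$

This is the lower bound. The upper bound is Lemma 2.2.

For (b), put $\delta=0$ and $\varepsilon=1$ in (5.15) and (5.16); neither inequality assumes a bound on the error. Suppose that $E=\{\alpha:\sum_jb_j(\alpha)\le H\}$ has positive measure for some finite $H$. Let $E_j$ be the set of $\alpha$ for which all three sequences $\alpha^{j,i}$ lie in $E$. Approximating $E$ in measure by a set that depends on finitely many digits shows that $\nu(E_j)\to\nu(E)$.

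The set $E_j$ is contained in $E$ and does not depend on the $j$th digit. Integrating (5.15) over it gives

$$\int_Eb_j\,d\nu\ge c\,\nu(E_j)/j,\qquad j\ge j_0 .$$

The right-hand sides have an infinite sum, whereas the left-hand sides sum to at most $H$. This is a contradiction. Hence $\sum_jb_j=\infty$ for $\nu$-almost every $\alpha$. By (5.16), the variance or the cost is infinite at each such $\alpha$. ■

In part (b), the set in (P2) has a $C^2$ boundary and the map $F$ in (P1) is $C^1$. So Theorem 3.1 extends neither to arbitrary convex sets nor to maps $F$ that are only continuously differentiable.

## 6 Sample Applications

**Example 6.1 Derivative-Free Search Directions** [12]. Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$. The Fischer-Burmeister direction has components $-\frac12\partial_b(\phi^2)(x_i,F_i(x))$. With $y_\alpha=\Pi(x-F(x)/\alpha)$ and parameters $0<\alpha<\beta$ and $\rho>0$, the D-gap direction is

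$$y_\alpha-y_\beta+\rho\,[\alpha(x-y_\alpha)-\beta(x-y_\beta)].$$

For semialgebraic $\mathcal Y$, both are Lipschitz semialgebraic functions of the mean of $(x,f(x,\xi))$. Lipschitz continuity of the first is [12, Lemma 5.2].

Suppose the noise has a uniformly bounded moment of order greater than two. By Theorem 4.1(b), the zero-mean hypothesis of [12] can be met exactly, with bounded expected sample size and finite variance at each iteration. By Theorem 4.1(a), one may instead have bias $1/k$ and variance $O(\log k)$ at iteration $k\ge2$, uniformly in $x$ and again at bounded cost.

Zero bias, bounded variance and bounded cost cannot hold together over this class. The Fischer-Burmeister direction has a corner at $x_i=F_i=0$. If $\mathcal Y$ is not affine, take $x$ on its relative boundary and $F(x)=-hw$. By (5.13), the D-gap direction is $h(\alpha^{-1}-\beta^{-1})\Pi_{\mathcal T}(w)+o(h)$, so it also has a corner. Theorem 5.1 applies in both cases.

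**Example 6.2 Newsvendor Competition** [12, Example 6.3]. With prices $p_i$, costs $c_i$, demands $\xi_i$ and substitution rates $o_{ij}$, the sampled map is

$$f_i(x,\xi)=c_i-p_i\,\mathbf 1\Big\{\xi_i+\sum_{j\ne i}o_{ij}\max(\xi_j-x_j,0)>x_i\Big\}.$$

It is discontinuous. However, if each demand has a bounded conditional density given the others, then $|f(x,\xi)-f(x',\xi)|_2\le C\|x-x'\|^{1/2}$.

Suppose $\mathcal Y$ is a box on which $F$ is strongly monotone, and $\nabla F$ is Hölder continuous near $x^*$. Then Theorem 3.1 applies, even if a firm produces at capacity with zero marginal profit. Independent replications of (3.6) obey the ordinary central limit theorem, centered at $x^*$. This conclusion holds for each instance, but it is not asserted uniformly over instances.

**Example 6.3 Affine Conic Problems.** Let $f(x,\xi)=A(\xi)x+b(\xi)$, where the coefficients have a bounded moment of order greater than two. Let $\mathcal Y$ be semialgebraic, for instance a semidefinite cone. On the set

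$$\{(A,b):A+A^T\succeq2\sigma I,\ \|A\|\le L,\ \|b\|\le L\}$$

of mean coefficients, the solution is bounded and semialgebraic. It is also Lipschitz, since two solutions satisfy $\sigma\|x-x'\|\le\|(A-A')x'+b-b'\|$. After extension to all $(A,b)$, Theorem 4.1 gives the cost $O(\varepsilon^{-2}\log(\varepsilon/\delta))$.

**Example 6.4 Estimating a Minimizer** [1]. Problem (P2) minimizes $\frac12\|x\|^2-\mathbb E[\xi]^Tx$ over a planar convex set. For bounded means, the stochastic gradients of the linear term have bounded second moment. By Theorem 5.2(a), the factor $\log^2(1/\delta)$ in bias-reduced estimation of the minimizer of a general strongly convex problem cannot be improved in order.

## 7 Conclusions

Under Assumption 3.1, the solution of a strongly monotone SVIP on a semialgebraic set can be simulated without bias, whether or not it is degenerate. Degeneracy does prevent a locally uniform bound on the variance. For uniform guarantees, bias reduction costs exactly one logarithm for projections on non-affine semialgebraic sets and for smooth problems on non-affine polyhedra. For projections on general convex sets, it costs two in the worst case.

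Some questions remain. We have not proved the uniform bound of Theorem 4.2 for general nonlinear $F$ on nonpolyhedral semialgebraic sets. Our constants depend on the number of faces or strata and may grow rapidly with the dimension. The estimators have not been tested numerically.

## 8 Appendix

**Proof of Proposition 4.1.** An $\mathcal A$-regular function is Lipschitz. On a segment that avoids $\mathcal A$, this follows from the gradient bound. On a segment that meets $\mathcal A$, it follows from $|h|\le\beta\rho$. Hence decomposable functions are Lipschitz.

Fix a nonempty closed set $\mathcal A$ with distance function $\rho$. Call $\chi$ a *cutoff* if it is $C^2$ off $\mathcal A$ and $\|\nabla^k\chi\|\le C\rho^{-k}$ there for $k=0,1,2$. Given another nonempty closed set $\mathcal A'$ with distance function $\rho'$, define, off $\mathcal A$,

$$\psi=1-\eta(\tilde\rho'/\tilde\rho), \tag{8.17}$$

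where $\eta$ is as in the proof of Theorem 4.1. Then $\psi=1$ where $\rho'\le\rho/b$, and $\psi=0$ where $\rho'\ge2b\rho$. In between, $\rho$ and $\rho'$ are comparable. Thus $\psi$ is a cutoff.

*Claim 1.* Let $H$ be decomposable and $\chi$ a cutoff. Let $v$ be $C^2$ off $\mathcal A$, with $\|\nabla^kv\|\le C\rho^{1-k}$ for $k=1,2$. Suppose $|v+H|\le C\rho$ wherever $\chi\ne0$. Then $\chi\cdot(v+H)$, extended by zero to $\mathcal A$, is decomposable.

Write $H=a+\sum_ih_i$, where $h_i$ is $\mathcal A_i$-regular with distance function $\rho_i$. Let $\psi_i$ be the function (8.17) for $\mathcal A_i$. Then

$$\chi\cdot(v+H)=\sum_i\chi\psi_ih_i+\chi w,\qquad w=v+a+\sum_i(1-\psi_i)h_i .$$

On the support of $\psi_i$ we have $\rho_i\le2b\rho$, so $\rho_i$ is comparable to $\min(\rho,\rho_i)$. By the product rule, $\chi\psi_ih_i$ is $(\mathcal A\cup\mathcal A_i)$-regular.

On the support of $1-\psi_i$ we have $\rho_i\ge\rho/b$. Wherever a derivative of $\psi_i$ is nonzero, we also have $|h_i|\le C\rho$. So $w$ is $C^2$ off $\mathcal A$, with $\|\nabla^kw\|\le C\rho^{1-k}$ for $k=1,2$. On the support of $\chi$,

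$$|w|\le|v+H|+\sum_i|\psi_ih_i|\le C\rho .$$

Hence $\chi w$ is $\mathcal A$-regular, which proves the claim.

*Claim 2.* Let $g$ be Lipschitz. If $g$ agrees with a decomposable $G$ on $\mathcal A$ and with a decomposable $G'$ on $\mathcal A'$, then it agrees with a decomposable function on $\mathcal A\cup\mathcal A'$.

Take $\psi$ from (8.17). Where $\psi\ne0$,

$$|G'-G|\le|G'-g|+|g-G|\le C(\rho'+\rho)\le C\rho .$$

By Claim 1 with $v=0$, the function $G+\psi\cdot(G'-G)$ is decomposable. It equals $G$ on $\mathcal A$ and $G'$ on $\mathcal A'\setminus\mathcal A$, as required.

We now argue by induction on $d$, the case $d=0$ being trivial. Let $g$ be semialgebraic and $L$-Lipschitz on $\mathbb R^d$. Derivatives of semialgebraic functions are semialgebraic, and boundaries of semialgebraic sets are nowhere dense. So, by Proposition 2.1(a), there is a nonempty closed nowhere dense semialgebraic set $\mathcal A$ off which $g$ is $C^3$ and each $\partial_i^2\partial_jg$ has locally constant sign, zero being allowed.

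Let $x\notin\mathcal A$. On the segment $\{x+se_i:|s|<\rho(x)\}$, the function $\partial_jg$ is convex or concave and is bounded by $L$. Therefore

$$|\partial_i\partial_jg(x)|\le2L/\rho(x). \tag{8.18}$$

Estimates of this kind are standard in semialgebraic geometry; compare [16].

By Proposition 2.1(b) and the extension formula following it, $\mathcal A$ is covered by finitely many closed sets $\Gamma_i$. In suitable orthonormal coordinates, each $\Gamma_i$ is the graph of a Lipschitz semialgebraic function $\gamma_i$ on $\mathbb R^{d-1}$. By induction, $y\mapsto g(y,\gamma_i(y))$ is decomposable. Regard it as a function on $\mathbb R^d$ that does not depend on the last coordinate. It is still decomposable, and it agrees with $g$ on $\Gamma_i$.

Repeated use of Claim 2 gives a decomposable $G$ that agrees with $g$ on $\mathcal A$. Hence $|g-G|\le C\rho$. By (8.18), Claim 1 applies with $v=g$, $H=-G$ and $\chi=1$. Thus $g-G$ is decomposable, and so is $g$. ■

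**Proof of Lemma 5.1.** Let $|t'-t|\le r$. For $k\le N$ we have $|S_k(t')|\le|S_k(t)|+Nr$. If $r^2T_t\le1$, this gives $T_{t'}\le3T_t$. Hence, on every path,

$$m_r(t')\le3m_r(t). \tag{8.19}$$

At a finite stopping time $\tau$, the likelihood ratio of $t+h$ to $t$ is

$$\mathcal L_\tau(h)=\exp\big(hS_\tau(t)-\tau h^2/2\big).$$

(a) Take $t=t_1$, and let $E=\{r^2T_{t}\le1\}$. This event is determined at time $N$. On $E$, for $|h|\le r$, the exponent $y=hS_N(t)-Nh^2/2$ is at most $1$. Since $|e^y-1-y|\le y^2$ for $y\le1$,

$$|\mathcal L_N(h)-1-hS_N(t)|\le2r^2S_N(t)^2+r^2N\le2m_r(t).$$

The terms linear in $h$ cancel in the following combination, so on $E$

$$|\lambda\mathcal L_N(t_0-t_1)+(1-\lambda)\mathcal L_N(t_2-t_1)-1|\le2m_r(t_1).$$

Replacing $Z$ by $Z-a$ leaves the left-hand side in (a) unchanged. The contribution of $E$ is then at most $2\mathbb E_{t_1}[\|Z-a\|m_r(t_1)\mathbf 1_E]$. Off $E$, (8.19) gives $1=m_r(t_1)\le3m_r(t_i)$, and we bound the three expectations separately. Adding the two contributions proves (a).

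(b) Write $m=m_r(t)$ and $\zeta_k=X_k-t$. Let $\tau'$ be the first $k$ with $r^2(k+\max_{i\le k}S_i(t)^2)>1$, and put $\tau=\min(N,\tau')$. Then $1\le\tau\le2r^{-2}$.

The variable $m$ is determined at time $\tau$, because it equals $1$ when $\tau'\le N$. Since $r|S_{\tau-1}(t)|\le1$, we have $\mathcal L_\tau(t'-t)\le e^{1+r|\zeta_\tau|}$. Splitting according to whether $r|\zeta_\tau|\le1$, and using $m\le1$, gives

$$\mathbb E_{t'}[m^2]\le e^2\,\mathbb E_t[m^2]+e\,\mathbb E_t\sum_{k\le\tau}e^{r|\zeta_k|}\mathbf 1\{r|\zeta_k|>1\}.$$

Each summand is at most $r^4\zeta_k^4e^{|\zeta_k|}$. By Wald's identity, the last term is at most $Cr^4\mathbb E_t\tau$. Finally, $m\ge r^2$ and $m\ge r^2\tau/2$, so $r^4\tau\le2m^2$. Thus $\mathbb E_{t'}[m^2]\le C\mathbb E_t[m^2]$, and (8.19) completes the proof. ■
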